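# When Incoherent Matrix Completion Needs No Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact completion of a fixed rank-$r$ matrix $M\in\mathbb R^{n\times n}$ of coherence $\mu_0$ by nuclear norm minimization from uniformly random entries. The best known sample bound is $O(\mu_0nr\log n)$, which is optimal for the worst matrix. We prove a bound that is never larger in order and can be smaller by the entire logarithm. For every $M$, $O(n\,d(M))$ entries suffice, where $d(M)$ is, roughly, the number of random rows of a singular factor needed for their Gram matrix to be at most three times its mean. We deduce that
$$O\!\left(\mu_0nr\,\frac{\log n}{\log(e\mu_0r/\kappa)}\right)$$
entries suffice, where $\kappa\in[1,\mu_0r]$ is the largest kurtosis of a vector in the row or column space of $M$. If $\kappa\le\mu_0r\,n^{-c}$ for a fixed $c>0$, then order $\mu_0nr$ entries are both sufficient and necessary for the program to recover that matrix. In particular, $O(nr)$ entries complete every strongly incoherent matrix with bounded incoherence parameter and $n^c\le r\le n^{1-c}$. The matrix is deterministic, and its nonzero singular values are arbitrary.

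## 1 Introduction

Matrix completion asks for a rank-$r$ matrix $M\in\mathbb R^{n\times n}$ given its values on a random set $\Omega$ of positions. Such a matrix has $r(2n-r)$ degrees of freedom, so one may hope that order $nr$ entries are enough. Minimizing rank is intractable in general. Its usual replacement minimizes the nuclear norm, the sum of the singular values:
$$\text{minimize }\ \|X\|_*\qquad\text{subject to }\ X_{ij}=M_{ij}\quad\forall (i,j)\in\Omega.\tag{1.1}$$

Let $M=U\Sigma V^*$ be a compact singular value decomposition, and let $u_i,v_j\in\mathbb R^r$ be the rows of $U,V$. Write $\mathbb B$ for the set of vectors of Euclidean norm at most one in $\operatorname{col}(U)\cup\operatorname{col}(V)$. A matrix concentrated on a few entries cannot be completed from a small sample, which leads to the following quantity.

**Definition 1.1 (Coherence).** The coherence of $M$ is the number $\mu_0$ given by
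$$\mu_0r=n\max_{i,j}\{\|u_i\|^2,\|v_j\|^2\}=n\max_{x\in\mathbb B}\|x\|_\infty^2 .$$

Candès and Recht [1] first proved that (1.1) recovers incoherent matrices exactly. Candès and Tao [2] obtained $O(\mu_2^2nr\log^6n)$ entries under a strong incoherence condition with parameter $\mu_2$. Gross [3] and Recht [4] obtained $O(\max\{\mu_0,\mu_1^2\}nr\log^2n)$ when the entries of $UV^*$ are at most $\mu_1\sqrt r/n$ in magnitude.

Our starting point is the report of Hariri [5], which gives $O(\mu_0nr^{3/2}\log^2n)$ without $\mu_1$. Stronger bounds of this kind are known. Chen [6] proved $O(\mu_0nr\log^2n)$, and Ding and Chen [7] proved $O(\mu_0nr\log(2\mu_0r)\log n)$. Recently Hariri [8] and Yan et al. [9] reached $O(\mu_0nr\log n)$.

The last bound matches the worst-case lower bound of [2], so further progress in order must distinguish between matrices of equal coherence. The hard instances are block diagonal: a singular vector attains the largest size that coherence permits on its whole support. The next quantity measures how close a matrix comes to this.

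**Definition 1.2 (Kurtosis).** The kurtosis of $M$ is $\kappa=n\max_{x\in\mathbb B}\|x\|_4^4$.

Always $1\le\kappa\le\mu_0r$, and the block examples have $\kappa=\mu_0r$. Our general result uses a finer quantity, which involves only one singular factor at a time.

**Definition 1.3 (Row-sampling number).** Let $i_1,i_2,\dots$ be independent and uniform in $[n]$. Then $d(M)$ is the least integer $d\ge\max\{\mu_0r,\log n\}$ such that
$$\mathbb P\left[\Big\|\sum_{t=1}^d u_{i_t}u_{i_t}^*\Big\|>\frac{3d}{n}\right]\le\frac1n$$
and the same inequality holds for the rows of $V$.

Theorem 3.6 shows that, for every $M$ and $\beta\ge1$, program (1.1) succeeds with probability at least $1-n^{-\beta}$ from $m$ entries whenever
$$m\ge C\beta n\,d(M),\qquad\text{and hence whenever}\qquad m\ge C'\beta\mu_0nr\,\frac{\log n}{\log(e\mu_0r/\kappa)} .$$
This contains the square-matrix bound of [8, 9] and improves its order whenever $\kappa=o(\mu_0r)$. If $\kappa\le\mu_0r\,n^{-c}$ for a fixed $c>0$, the logarithm disappears, and Observation 4.1 gives a matching lower bound for (1.1). Sample sizes without a logarithm were known for approximate completion [10]. We know of no earlier such guarantee for exact completion of deterministic matrices by (1.1) under uniform sampling.

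## 2 Setup and Framework

**Problem 2.1 (Matrix Completion).** Fix $n\ge2$ and a real $n\times n$ matrix $M$ of rank $r\ge1$. Draw positions $a_1,\dots,a_m$ independently and uniformly from $[n]^2$, and let $\Omega=\{a_1,\dots,a_m\}$. For which $m$ is $M$ the unique solution of (1.1) with high probability?

Logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. For an operator on matrices, $\|\cdot\|$ is induced by the Frobenius norm, and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. For random $X$, put $\|X\|_{L^s}=(\mathbb E\|X\|^s)^{1/s}$. The $\varepsilon_t$ are independent random signs.

Let $E_a$ be the matrix unit at position $a$. A *line* $\ell$ is a row or column of $[n]^2$, and $\mathcal P_\ell$ sets all entries outside $\ell$ to zero. Put
$$\rho=\mu_0r/n,\qquad S=UV^* .$$
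Each line of $S$ has the form $\sqrt\rho\,x$ with $x\in\mathbb B$.

With $P_U=UU^*$ and $P_V=VV^*$, the tangent space $T$ is the range of the orthogonal projection
$$\mathcal P_T(X)=P_UX(I-P_V)+XP_V .$$
Let $\tau_a=\mathcal P_T(E_a)$, and write $\tau_a\tau_a^*$ for the operator $\Psi\mapsto\Psi_a\tau_a$ on $T$. Then $\|\tau_a\|_F^2\le2\rho$, $\sum_a\tau_a\tau_a^*=\mathcal I_T$, and $\dim T\le2nr$.

Every $\Psi\in T$ is the orthogonal sum of $P_U\Psi$, whose columns lie in $\operatorname{col}(U)$, and $(I-P_U)\Psi$, whose rows lie in $\operatorname{col}(V)$. Hence, for weights $w_a\ge0$,
$$\Big\|\sum_aw_a\tau_a\tau_a^*\Big\|\le2\max\Big\{\max_j\Big\|\sum_iw_{ij}u_iu_i^*\Big\|,\ \max_i\Big\|\sum_jw_{ij}v_jv_j^*\Big\|\Big\}.\tag{2.1}$$

We use the dual certificate of Yan et al. [9]. Define the independent, centered operators
$$\mathcal X_t(X)=X_{a_t}E_{a_t}-n^{-2}X,\qquad \mathcal T_t=\mathcal P_T\mathcal X_t|_T=\tau_{a_t}\tau_{a_t}^*-n^{-2}\mathcal I_T .$$
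Set $\bar Z_0=S$ and, for $k\ge1$,
$$Z_k(m)=\sum_{\substack{t_1,\dots,t_k\in[m]\\ \text{distinct}}}\mathcal X_{t_k}\mathcal P_T\cdots\mathcal P_T\mathcal X_{t_1}(S),\qquad \bar Z_k=\frac{n^{2k}\,Z_k(m)}{m(m-1)\cdots(m-k+1)} .$$
The term $-n^{-2}X$ of the outermost operator contributes exactly $-\mathcal P_T\bar Z_{k-1}$ to $\bar Z_k$. Therefore, for $K\le m$,
$$Y=\sum_{k=1}^K(-1)^{k-1}(\bar Z_k+\mathcal P_T\bar Z_{k-1})$$
is supported on $\Omega$, and
$$\mathcal P_TY-S=(-1)^{K-1}\mathcal P_T\bar Z_K,\qquad \|\mathcal P_{T^\perp}Y\|\le\sum_{k=1}^K\|\bar Z_k\|.\tag{2.2}$$

In [9], the $k$th term is analyzed by splitting the sample into $k$ batches. Each batch needs order $\mu_0nr$ entries and $K$ is of order $\log n$, so that analysis pays a logarithm on every matrix. We use three batches at every degree. At a base sample size $m_0$ we prove only that the normalized terms grow at most exponentially in $k$. Polynomial extrapolation in $m$ then turns this growth into decay. Extrapolation of trace moments is an idea of Bourgain and Tzafriri [11], and taking moments of order inversely proportional to $k$ follows [2, 9].

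Fix $\beta\ge1$, write $d=d(M)$, and set
$$\gamma=20\lceil\beta\rceil,\qquad m_0=\gamma nd,\qquad p=\frac{m_0}{n^2},\qquad q=4\Big\lceil\frac{\gamma\log n}{4}\Big\rceil,\qquad \alpha=\frac q{16p}.$$
Then
$$\gamma\log n\le q\le2\gamma\log n,\qquad r/n\le\rho\le p,\qquad q\le2np\le m_0 .$$

### 2.1 Useful Theorems

**Theorem 2.2 (Matrix Chernoff bound [12]).** Let $X_t$ be independent positive semidefinite $r\times r$ matrices with $\|X_t\|\le\rho$ and $\|\sum_t\mathbb EX_t\|=\lambda$. Then $\mathbb P[\|\sum_tX_t\|\ge3\lambda]\le re^{-\lambda/\rho}$.

**Theorem 2.3 ([13, Theorem 3.1], with Gaussian concentration).** Let $G$ be an $n\times n$ matrix with independent centered Gaussian entries of variances $\nu_a$. For $s\ge\max\{2,\log n\}$,
$$\|G\|_{L^s}\le C\Big(\max_\ell\sum_{a\in\ell}\nu_a+s\max_a\nu_a\Big)^{1/2}.$$

**Theorem 2.4 ([14, Theorem 2]).** Let $F$ be a real function of independent variables. Obtain $F^{(t)}$ by resampling the $t$th variable, and let $\mathcal V=\sum_t\mathbb E'(F-F^{(t)})_+^2$, where $\mathbb E'$ averages over the resampled variable. For $s\ge2$,
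$$\|(F-\mathbb EF)_+\|_{L^s}\le C\sqrt s\,\|\sqrt{\mathcal V}\|_{L^s}.$$

**Theorem 2.5 (Lieb–Thirring inequality; see [15]).** For positive semidefinite $A,B$ and an integer $s\ge1$, $\operatorname{tr}(A^{1/2}BA^{1/2})^s\le\operatorname{tr}(A^sB^s)$.

Write $\phi(x)=e^x-1$. For $x\ge0$ and $0\le c\le1$ we have $\phi(cx)\le c\phi(x)$ and $\phi(x)^2\le\phi(2x)$. By Markov's inequality,
$$X\ge0,\quad\mathbb Ee^X\le e^A\quad\Longrightarrow\quad\|X\|_{L^s}\le A+s\quad(s\ge1).\tag{2.3}$$
Taking a maximum of at most $n^2$ such variables increases $A$ by at most $q$. For any function $g\ge0$ of position, independence and (2.3) give
$$\Big\|\sum_{t\le m_0}g(a_t)\Big\|_{L^q}\le p\sum_a\phi(g(a))+q.\tag{2.4}$$

**Claim 2.6 (Extrapolation).** Let $1\le D\le m_0$ and $f(m)=\sum_{t\in[m]^{2D}}c(t)$. Suppose that $c(t)$ depends only on which coordinates of $t$ are equal, and vanishes if some value occurs exactly once. If $|f|\le B$ on $\{0,\dots,m_0\}$, then
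$$|f(m)|\le B(4em/m_0)^D\qquad(m\ge m_0).$$

*Proof.* A pattern with $j$ different values occurs $m(m-1)\cdots(m-j+1)$ times, and only $j\le D$ contributes. So $f$ is a polynomial of degree at most $D$. Let $h=\lfloor m_0/D\rfloor\ge m_0/(2D)$. Lagrange interpolation at $0,h,\dots,Dh$ gives
$$|f(m)|\le B\sum_{j=0}^D\frac{(m/h)^D}{j!\,(D-j)!}=B\,\frac{(2m/h)^D}{D!}\le B(4em/m_0)^D.\qquad\square$$

The next claim contains all that we need from the probability condition in Definition 1.3.

**Claim 2.7.** Let $\Lambda=p+\|\sum_{t\le m_0}\tau_{a_t}\tau_{a_t}^*\|$. Then
$$p\sum_i\phi(\alpha x_i^2)\le10q\qquad(x\in\mathbb B),\tag{2.5}$$
$$\|\Lambda\|_{L^{2q}}\le Cp,\tag{2.6}$$
$$\mathbb E\operatorname{tr}\Big(\sum_{t\le m}\varepsilon_t\tau_{a_t}\tau_{a_t}^*\Big)^q\le\big(Cp\sqrt{m/m_0}\big)^q\qquad(m\ge m_0).\tag{2.7}$$

*Proof.* We treat $U$; the same argument applies to $V$. Put $G_j=\|\sum_{t\le j}u_{i_t}u_{i_t}^*\|$ and $\alpha_0=n\log n/(8d)\ge\alpha$.

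We use a stopping argument of Hoffmann-Jørgensen type. Cut $1,\dots,d$ into consecutive blocks, closing a block as soon as its sum has norm greater than $3d/n$. The number $J$ of closed blocks satisfies $\mathbb P[J\ge j]\le n^{-j}$. Every block has norm at most $3d/n+\rho\le4d/n$, so $G_d\le4(J+1)d/n$. Thus
$$\mathbb Ee^{\alpha_0G_d}\le n^{1/2}\sum_{j\ge0}n^{-j/2}\le n^3 .$$

For $x\in\mathbb B\cap\operatorname{col}(U)$ we have $\sum_{t\le d}x_{i_t}^2\le G_d$. By independence and $d\ge\log n$,
$$\frac1n\sum_i\phi(\alpha_0x_i^2)\le n^{3/d}-1\le\frac{20\log n}d=\frac{160\alpha_0}n .$$
Hence $\sum_i\phi(\alpha x_i^2)\le160\alpha$, which is (2.5).

A given column receives $\xi\sim\mathrm{Bin}(m_0,1/n)$ of the first $m_0$ draws, with independent uniform row indices. Grouping them into sets of at most $d$ gives
$$\mathbb Ee^{\alpha_0G_\xi}\le\mathbb E\,n^{3(\xi/d+1)}\le n^3e^{20\gamma\log n}\le e^{21q}.$$
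Take the maximum over all lines. Then (2.3) and (2.1) give (2.6).

For $m\le m_0$, the left side of (2.7) is at most $n^2\,\mathbb E\Lambda^q\le(Cp)^q$. Claim 2.6 with $D=q/2$ now gives (2.7). $\square$

## 3 Main Result

The following lemma bounds the terms of the certificate at the base sample size. Its constant need not be small.

**Lemma 3.1.** Let $1\le k\le q/4$ and $s=2\lceil q/(2k)\rceil$, so that $2\le s\le q$ and $q\le sk\le2q$. For all $0\le m\le m_0$,
$$\|Z_k(m)\|_{L^s}\le(Cp)^k .$$

We prove it through three claims, which treat the outermost factor, the innermost factor, and the factors between them. For a fixed matrix $W$, define
$$\mathcal R(W)=\sum_{t\le m_0}\varepsilon_tW_{a_t}E_{a_t},\qquad N(W)=\max_\ell\Big\|\sum_{t\le m_0}W_{a_t}^2\mathbf 1\{a_t\in\ell\}\Big\|_{L^q}^{1/2}.$$

**Claim 3.2.** For every fixed $W$, $\ \|\mathcal R(W)\|_{L^q}\le C\sqrt{p/\rho}\;N(W)$.

*Proof.* Assume $W\ne0$ and scale it so that $N(W)^2=q/(8e)$. Fix a line $\ell$ and an integer $1\le h\le q$. Put $\xi_t=W_{a_t}^2\mathbf 1\{a_t\in\ell\}$ and $j=\lfloor q/h\rfloor$, so that $q/2\le jh\le q$. Keeping only the terms in which $j$ indices occur $h$ times each,
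$$N(W)^{2jh}\ge\mathbb E\Big(\sum_t\xi_t\Big)^{jh}\ge\binom{m_0}j\frac{(jh)!}{(h!)^j}(\mathbb E\xi_1^h)^j\ge\Big(\frac{m_0\mathbb E\xi_1^h}{j\,h!}\Big)^j\Big(\frac{jh}e\Big)^{jh}.$$
Therefore
$$p\sum_{a\in\ell}\frac{W_a^{2h}}{h!}\le q\,4^{-h}\qquad(1\le h\le q).$$
The numbers $\pi_a=p\sum_{h=1}^{q/2}W_a^{2h}/h!$ thus satisfy
$$\sum_{a\in\ell}\pi_a\le\frac q3,\qquad \pi_a^2\le p^2\sum_{h=1}^q\frac{(2W_a^2)^h}{h!}\le pq.\tag{3.1}$$

In particular $\sum_a\pi_a\le nq/3\le m_0$. Let $B_1,\dots,B_{m_0}$ be independent, each equal to $E_a$ with probability $\pi_a/m_0$ and to zero with the remaining probability. Put $G=\sum_tg_tB_t$, with independent standard Gaussians $g_t$.

Expand $\mathbb E\operatorname{tr}(XX^*)^{q/2}$ for $X=\mathcal R(W)$ and for $X=G$. Only terms in which every index occurs an even number of times survive, and the trace of a product of matrix units is $0$ or $1$. An index occurring $2h$ times at position $a$ contributes the factor $n^{-2}W_a^{2h}$ to the first expansion. It contributes $(2h-1)!!\,\pi_a/m_0\ge n^{-2}W_a^{2h}$ to the second. Hence $\|\mathcal R(W)\|_{L^q}\le n^{1/q}\|G\|_{L^q}$.

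Given the $B_t$, the entries of $G$ are independent Gaussians with variances $\nu_a=\#\{t:B_t=E_a\}$. By (3.1), $\mathbb E\exp(\sum_{a\in\ell}\nu_a)\le e^q$. Some $x\in\mathbb B$ has a coordinate equal to $\sqrt\rho$, so (2.5) gives $p\,\phi(\alpha\rho)\le10q$. Consequently
$$\log\mathbb Ee^{\alpha\rho\nu_a/2}\le\pi_a\phi(\alpha\rho/2)\le\sqrt{pq\,\phi(\alpha\rho)}\le4q .$$
By (2.3),
$$\Big\|\max_\ell\sum_{a\in\ell}\nu_a\Big\|_{L^q}\le Cq,\qquad\big\|\max_a\nu_a\big\|_{L^q}\le Cp/\rho .$$
Theorem 2.3 gives $\|G\|_{L^q}\le C\sqrt{qp/\rho}$, as required. $\square$

The innermost factor is summarized by an enlarged covariance operator. Define
$$\sigma_a=\frac{2p\rho}\alpha\,\phi\Big(\frac{\alpha S_a^2}{2\rho}\Big),\qquad\mathcal Q=\sum_a\sigma_a\tau_a\tau_a^* .$$
Inequality (2.5) bounds $\sum_{a\in\ell}\sigma_a$ by $10q\rho/\alpha$. It also gives $\sum_{a\in\ell}\sigma_a^2\le40pq\rho^2/\alpha^2$, and $\|x\|_4^4\le20q/(p\alpha^2)$ for $x\in\mathbb B$. Using Cauchy–Schwarz in (2.1), we obtain
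$$\max_\ell\sum_{a\in\ell}\sigma_a\le Cp\rho,\qquad\|\mathcal Q\|\le C\rho p^2/q.\tag{3.2}$$
The factor $1/q$ will pay for the high moments in Claim 3.4. For an operator $\mathcal A:T\to T$, put
$$H_\ell(\mathcal A)=\|\mathcal P_\ell\mathcal A\mathcal Q^{1/2}\|_{HS},\qquad H(\mathcal A)=\max_\ell H_\ell(\mathcal A).$$

**Claim 3.3.** Let $\mathcal A$ be fixed, and let $\mathcal R'$ be an independent copy of $\mathcal R$, built from $a_t',\varepsilon_t'$. Then
$$\|\mathcal R\mathcal A\mathcal P_T\mathcal R'(S)\|_{L^q}\le C\big(p\rho^{-1/2}H(\mathcal A)+p^2\|\mathcal A\|\big).$$

*Proof.* Let $W=\mathcal A\mathcal P_T\mathcal R'(S)$. For a line $\ell$, let $y$ be the vector $(W_{a_t})_{t\le m_0:\,a_t\in\ell}$. We show that
$$\|y\|_{L^{2q}}\le C\big(\sqrt p\,H(\mathcal A)+p^{3/2}\sqrt\rho\,\|\mathcal A\|\big).\tag{3.3}$$
Since $\mathbb EN(W)^{2q}$ is at most the sum of $\mathbb E\|y\|^{2q}$ over the $2n$ lines, the result then follows from Claim 3.2, applied conditionally on $W$.

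Condition first on the $a_t$. The map $\mathcal L\Psi=((\mathcal A\Psi)_{a_t})_{t:\,a_t\in\ell}$ on $T$ satisfies $\|\mathcal L\|\le\sqrt\Lambda\,\|\mathcal A\|$, and we may assume $\mathcal L\neq0$. We have $y=\sum_ty_t$, where the $y_t=\varepsilon_t'S_{a_t'}\mathcal L\tau_{a_t'}$ are independent and symmetric. Put $w=\sup_{\|z\|\le1}\|\langle z,y\rangle\|_{L^q}$.

For a uniformly random subset $I$ of the indices,
$$\|y\|^2=\sum_t\|y_t\|^2+4\,\mathbb E_I\Big\langle\sum_{t\in I}y_t,\sum_{t\notin I}y_t\Big\rangle .$$
For fixed $I$ the two partial sums are independent, and by Jensen's inequality their moments are dominated by those of $y$. So the last term has $L^q$ norm at most $4w\|y\|_{L^{2q}}$. Solving the resulting quadratic inequality gives
$$\|y\|_{L^{2q}}\le\Big\|\sum_t\|y_t\|^2\Big\|_{L^q}^{1/2}+4w.\tag{3.4}$$

To bound $w$, write $\langle z,y\rangle=\sum_t\varepsilon_t'S_{a_t'}\Psi_{a_t'}$ with $\Psi=\mathcal L^*z\in T$. Split $\Psi$ as before (2.1). By symmetry and scaling, it suffices to treat a matrix $\Psi$ with columns $c_jx^{(j)}$, where $x^{(j)}\in\mathbb B$ and $\sum_jc_j^2\le1$. For $|c|\le1$,
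$$\cosh(cuv)-1\le\tfrac12c^2\big(\phi(u^2)+\phi(v^2)\big).$$
Applying this and (2.5) in each column,
$$\log\mathbb E\exp\Big(\pm\frac\alpha{\sqrt\rho}\sum_t\varepsilon_t'S_{a_t'}\Psi_{a_t'}\Big)\le p\sum_a\Big(\cosh\frac{\alpha S_a\Psi_a}{\sqrt\rho}-1\Big)\le10q .$$
Thus $w\le Cp\sqrt\rho\,\|\mathcal L\|$ by (2.3).

For the other term of (3.4), let $c_a=\|\mathcal L\tau_a\|^2/(2\rho\|\mathcal L\|^2)\in[0,1]$. Apply (2.4) to $g(a)=c_a\alpha S_a^2/(2\rho)$ and use $\phi(c_ax)\le c_a\phi(x)$:
$$\Big\|\sum_t\|y_t\|^2\Big\|_{L^q}\le\sum_a\sigma_a\|\mathcal L\tau_a\|^2+64p\rho^2\|\mathcal L\|^2 .$$

Now average over the $a_t$. The sum on the right equals $\sum_{t:\,a_t\in\ell}\nu_{a_t}$, where $\nu_b=\|\mathcal Q^{1/2}\mathcal A^*\tau_b\|_F^2$. We have $\sum_{b\in\ell}\nu_b=H_\ell(\mathcal A)^2$ and $\nu_b\le\bar\nu:=2\rho\|\mathcal Q\|\|\mathcal A\|^2$. By (2.4) with $g(b)=\mathbf 1\{b\in\ell\}\nu_b/\bar\nu$, the $L^q$ norm of this sum is at most
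$$2pH(\mathcal A)^2+q\bar\nu\le2pH(\mathcal A)^2+C\rho^2p^2\|\mathcal A\|^2 .$$
These bounds, (2.6), and $\rho\le p$ give (3.3). $\square$

**Claim 3.4.** For a fixed $I\subseteq[m_0]$ and $0\le k\le q/4$, let
$$\mathcal A_k=\sum_{\substack{t_1,\dots,t_k\in I\\ \text{distinct}}}\mathcal T_{t_k}\cdots\mathcal T_{t_1},\qquad\mathcal A_0=\mathcal I_T .$$
Then $\|\mathcal A_k\|\le(2\Lambda)^k$. If $2\le s\le q$ and $sk\le2q$, then every line satisfies
$$\|H_\ell(\mathcal A_k)\|_{L^s}\le(Cp)^{k+1}\sqrt\rho .$$

*Proof.* We remove repeated indices by averaging, as in [16]. Let $\omega_t=2e^{\mathrm i\vartheta_t}$, where the $\vartheta_t$ are independent with density $(1+\cos\vartheta)/(2\pi)$ on $[0,2\pi]$. Then $\mathbb E\omega_t=1$ and $\mathbb E\omega_t^j=0$ for $j\ge2$. For any scalars $z_t$,
$$\sum_{\text{distinct}}z_{t_1}\cdots z_{t_k}\mathcal T_{t_k}\cdots\mathcal T_{t_1}=\mathbb E_\omega\Big(\sum_{t\in I}z_t\omega_t\mathcal T_t\Big)^k.\tag{3.5}$$
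The operator $\mathcal B=\sum_{t\in I}\omega_t\mathcal T_t$ has norm at most $2\Lambda$, and so does each $\mathcal B_t=\mathcal B-\omega_t\mathcal T_t$. This proves the first assertion.

Let $F=H_\ell(\mathcal A_k)$. Lemma A.1, proved in Appendix A, gives $\mathbb EF\le(Cp)^{k+1}\sqrt\rho$. It remains to bound the fluctuation of $F$ for $k\ge1$.

By duality there is an operator $\Phi$ on $T$, depending on the sample, such that $\|\Phi\|_{HS}\le\|\mathcal Q\|^{1/2}$, $F=\langle\Phi,\mathcal A_k\rangle$, and $H_\ell(\mathcal A)\ge\langle\Phi,\mathcal A\rangle$ for all $\mathcal A$. The terms of $\mathcal A_k$ containing $t$ sum to $\mathcal D_t(\mathcal T_t)$, where
$$\mathcal D_t(\mathcal Y)=\sum_{j=0}^{k-1}\mathbb E_\omega\,\mathcal B_t^j\,\mathcal Y\,\mathcal B_t^{k-1-j}.$$
The map $\mathcal D_t$ does not depend on $a_t$, and it has norm at most $k(2\Lambda)^{k-1}$ with respect to $\|\cdot\|_{HS}$. Resampling gives $F-F^{(t)}\le\langle\Phi,\mathcal D_t(\mathcal T_t-\mathcal T_t')\rangle$. Since $\mathcal T_t'$ is centered,
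$$\mathcal V\le\sum_{t\in I}\langle\Phi,\mathcal D_t(\mathcal T_t)\rangle^2+\sum_{t\in I}\mathbb E'\langle\mathcal D_t^*\Phi,\mathcal T_t'\rangle^2.\tag{3.6}$$

For a unit vector $h\in\mathbb R^I$, differentiating (3.5) at $z=(1,\dots,1)$ in direction $h$ gives
$$\sum_th_t\mathcal D_t(\mathcal T_t)=\sum_{j=0}^{k-1}\mathbb E_\omega\,\mathcal B^j\Big(\sum_th_t\omega_t\mathcal T_t\Big)\mathcal B^{k-1-j}.$$
Let $\Theta$ have columns $\tau_{a_t}$, $t\in I$, so that $\|\Theta\|^2\le\Lambda$. Then
$$\Big\|\sum_th_t\omega_t\mathcal T_t\Big\|_{HS}\le\|\Theta\operatorname{diag}(h_t\omega_t)\Theta^*\|_{HS}+\frac{2\sqrt{m_0\dim T}}{n^2}\le2\Lambda+3p\le5\Lambda .$$
Taking the supremum over $h$, the first sum in (3.6) is at most $25\Lambda^2k^2(2\Lambda)^{2k-2}\|\mathcal Q\|$.

For any operator $\Gamma$ on $T$,
$$\mathbb E'\langle\Gamma,\mathcal T_t'\rangle^2\le n^{-2}\sum_a\langle\tau_a,\Gamma\tau_a\rangle^2\le2\rho n^{-2}\|\Gamma\|_{HS}^2 .$$
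So the second sum is at most $2\rho p\,k^2(2\Lambda)^{2k-2}\|\mathcal Q\|$. Together these give $\mathcal V\le(C\Lambda)^{2k}\|\mathcal Q\|$. Theorem 2.4, (2.6), and (3.2) now yield
$$\|(F-\mathbb EF)_+\|_{L^s}\le(Cp)^k\sqrt{s\|\mathcal Q\|}\le(Cp)^{k+1}\sqrt\rho.\qquad\square$$

*Proof of Lemma 3.1.* By symmetrization and Jensen's inequality, an independent factor $\mathcal X_I=\sum_{t\in I}\mathcal X_t$ with $|I|\le m_0$ can be replaced inside an $L^s$ norm by an independent copy of $\mathcal R$, at the cost of a factor $2$. By (2.4) and (2.5), $N(S)^2\le Cp\rho$. Claim 3.2 therefore settles $k=1$.

For $k\ge2$, assign each index in $[m]$ independently and uniformly to one of $I_1,I_2,I_3$, and build $\mathcal A_{k-2}$ from $I_2$. Then
$$Z_k(m)=3^k\,\mathbb E_{I_1,I_2,I_3}\big[\mathcal X_{I_3}\mathcal A_{k-2}\mathcal P_T\mathcal X_{I_1}(S)\big].$$
For a fixed assignment the three random factors are independent. Symmetrize the outer two and apply Claim 3.3 conditionally on the middle one. By Claim 3.4 and (2.6), the $L^s$ norm of the bracket is at most
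$$C\Big(p\rho^{-1/2}(2n)^{1/s}(Cp)^{k-1}\sqrt\rho+p^2(Cp)^{k-2}\Big).$$
Since $sk\ge q$, we have $(2n)^{1/s}\le e^k$, and the lemma follows. $\square$

Our second lemma makes the row-sampling number explicit. It is proved in Appendix B.

**Lemma 3.5.** Every $M$ satisfies $\displaystyle d(M)\le C\mu_0r\,\frac{\log n}{\log(e\mu_0r/\kappa)}$.

**Theorem 3.6.** There are absolute constants $C,C'$ with the following property. Let $n\ge2$ and $\beta\ge1$, and let $M\in\mathbb R^{n\times n}$ be a fixed matrix of rank $r\ge1$, coherence $\mu_0$ and kurtosis $\kappa$. Draw $m$ positions independently and uniformly. If
$$m\ge C\beta n\,d(M),$$
then $M$ is the unique solution of (1.1) with probability at least $1-n^{-\beta}$. In particular, this holds if
$$m\ge C'\beta\mu_0nr\,\frac{\log n}{\log(e\mu_0r/\kappa)}.\tag{3.7}$$
When $m\le n^2$, the same conclusions hold for a uniformly random set of $m$ distinct positions.

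*Proof.* We may assume $m\ge C_1m_0$ for an absolute constant $C_1$ as large as we wish. Take $K=q/4$.

For $k\le K$ and $s$ as in Lemma 3.1, put $f(m)=\mathbb E\operatorname{tr}(Z_k(m)Z_k(m)^*)^{s/2}$. The $\mathcal X_t$ are independent, identically distributed and centered, so $f$ has the form required by Claim 2.6, with $D=ks/2\le m_0$. Lemma 3.1 bounds $f$ by $n(Cp)^{ks}$ on $\{0,\dots,m_0\}$. Hence
$$\mathbb E\|\bar Z_k\|^s\le\Big(\frac{2n^2}m\Big)^{ks}n(Cp)^{ks}\Big(\frac{4em}{m_0}\Big)^{ks/2}\le n\big(C\sqrt{m_0/m}\big)^{ks}.$$
Similarly, symmetrization and (2.7) give
$$\Big\|\frac{n^2}m\sum_{t\le m}\mathcal T_t\Big\|_{L^q}\le C\sqrt{m_0/m}.$$
For large $C_1$, Markov's inequality shows that
$$\|\bar Z_k\|\le4^{-k}\quad(1\le k\le K),\qquad\Big\|\frac{n^2}m\sum_{t\le m}\mathcal T_t\Big\|\le\frac12\tag{3.8}$$
except with probability at most $(Kn+1)e^{-q}\le n^{-\beta}$.

Assume (3.8). Since $K\ge5\log n$, (2.2) gives $\|\mathcal P_TY-S\|_F\le n^{-5}$ and $\|\mathcal P_{T^\perp}Y\|\le1/3$.

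We finish with the duality argument of [3, 4]. Let $\Delta\ne0$ vanish on $\Omega$, and write $\Delta=\Delta_T+\Delta_\perp$ along $T\oplus T^\perp$. By (3.8),
$$\frac m{2n^2}\|\Delta_T\|_F^2\le\sum_{t\le m}(\Delta_T)_{a_t}^2=\sum_{t\le m}(\Delta_\perp)_{a_t}^2\le m\|\Delta_\perp\|_*^2 .$$
So $\|\Delta_T\|_F\le\sqrt2\,n\|\Delta_\perp\|_*$, and in particular $\Delta_\perp\ne0$. The subgradient inequality for the nuclear norm and $\langle Y,\Delta\rangle=0$ give
$$\|M+\Delta\|_*-\|M\|_*\ge\langle S-Y,\Delta\rangle+\|\Delta_\perp\|_*\ge\Big(1-\frac13-\sqrt2\,n^{-4}\Big)\|\Delta_\perp\|_*>0 .$$

This proves the first assertion, and Lemma 3.5 gives (3.7). Finally, $\Omega$ can be enlarged to a uniformly random set of $m$ distinct positions, and further observations preserve unique recovery. $\square$

## 4 Discussion

We first show that the factor $\mu_0nr$ in (3.7) is needed by (1.1) on every individual matrix.

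**Observation 4.1.** For every $M$, in either sampling model, the probability that $M$ solves (1.1) is at most $m/(\mu_0nr)$. Consequently, if $\kappa\le\mu_0r\,n^{-c}$ with $c>0$, the least $m$ giving unique recovery with probability at least $1/2$ lies between $\mu_0nr/2$ and $C\mu_0nr/c$.

*Proof.* After transposing if necessary, choose $i$ with $\|u_i\|^2=\rho$. If $M$ is optimal, some subgradient $Y$ of the nuclear norm at $M$ is supported on $\Omega$. It satisfies $\|Y\|\le1$ and $YV=U$. Therefore
$$\rho=\sum_jY_{ij}S_{ij}\le\Big(\sum_{j:\,(i,j)\in\Omega}S_{ij}^2\Big)^{1/2}.$$
The sum under the root has mean at most $\rho m/n^2$. By Markov's inequality it reaches $\rho^2$ with probability at most $m/(n^2\rho)=m/(\mu_0nr)$. The upper bound is (3.7) with $\beta=1$. $\square$

The next observation covers the strongly incoherent matrices of [2]. It uses only the part of that condition concerning $P_U$ and $P_V$, and assumes nothing about the entries of $UV^*$.

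**Observation 4.2.** Suppose every entry of $P_U-\frac rnI$ and of $P_V-\frac rnI$ has magnitude at most $\mu_2\sqrt r/n$. If $r\le n^{1-c}$ and $\mu_2\le\sqrt r\,n^{-c}$ for some $c>0$, then $m\ge C\beta nr/c$ entries give unique recovery with probability at least $1-n^{-\beta}$.

*Proof.* Let $x\in\mathbb B\cap\operatorname{col}(U)$ and $z=(x_i^3)_i$. Using $\|x\|_6^6\le\rho\|x\|_4^4$ and $\|x\|_3^6\le\|x\|_4^4$,
$$\|x\|_4^8=\langle x,z\rangle^2\le z^*P_Uz\le\frac rn\|x\|_6^6+\frac{\mu_2\sqrt r}n\|x\|_3^6\le\Big(\frac{r\rho}n+\frac{\mu_2\sqrt r}n\Big)\|x\|_4^4 .$$
The same holds for $V$, so $\kappa/(\mu_0r)\le r/n+\mu_2/\sqrt r\le2n^{-c}$. The diagonal entries give $\mu_0\le1+\mu_2/\sqrt r\le2$. Now apply (3.7). $\square$

For these matrices, (1.1) needs only a constant multiple of the number of degrees of freedom.

The improvement has limits. When $\kappa$ is comparable to $\mu_0r$, (3.7) has the same order as the bound of [8, 9], as the block examples require. Also $\kappa\ge\max\{1,n\rho^2\}$, so the condition $\kappa\le\mu_0r\,n^{-c}$ can hold only when $n^c\le\mu_0r\le n^{1-c}$. Outside that condition we do not claim that (3.7) is tight for each matrix.

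The bottleneck is that Definition 1.3 controls an upper tail, so it is affected by repeated or nearly parallel rows, although extra observations cannot harm recovery. We leave open whether $O(n(\mu_0r+\kappa\log n))$ entries always suffice.

## A Analysis of $H_\ell(\mathcal A_k)$

**Lemma A.1.** For $\mathcal A_k$ as in Claim 3.4 and every line $\ell$, $\ \mathbb EH_\ell(\mathcal A_k)^2\le(Cp)^{2k+1}\rho^2$.

*Proof.* **Passing to Gaussians.** For a matrix $x$, let $\mathcal T(x)=\sum_ax_a\tau_a\tau_a^*$. Then $\mathcal T_t=\mathcal T(x_t)$, where $x_t=E_{a_t}-\mathbb EE_{a_t}$ is centered with covariance at most $n^{-2}I$. Let $F$ be the symmetrization of the multilinear map
$$(x_1,\dots,x_k)\mapsto\mathcal P_\ell\mathcal T(x_k)\cdots\mathcal T(x_1)\mathcal Q^{1/2},$$
and put $|F|^2=\sum_{b_1,\dots,b_k}\|F(E_{b_1},\dots,E_{b_k})\|_{HS}^2$. Terms of $\mathcal A_k$ with different index sets are orthogonal in $L^2$, so
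$$\mathbb EH_\ell(\mathcal A_k)^2=\binom{|I|}k(k!)^2\,\mathbb E\|F(x_1,\dots,x_k)\|_{HS}^2\le p^kk!\,|F|^2 .$$

Let $\zeta$ have independent standard complex Gaussian entries, and put $\mathcal G=\mathcal T(\zeta)$. The monomials in $\zeta$ are orthogonal and $\mathbb E|\zeta_a|^{2j}=j!$. Hence $k!\,|F|^2=\mathbb E\|\mathcal P_\ell\mathcal G^k\mathcal Q^{1/2}\|_{HS}^2$.

Let $Z$ be independent of $\zeta$, with independent $N(0,\sigma_a)$ entries, and put $W_k=\mathcal G^k\mathcal P_TZ$. Since $W_0$ has covariance $\mathcal Q$,
$$\mathbb EH_\ell(\mathcal A_k)^2\le p^kA_k,\qquad A_k:=\max_\ell\mathbb E\|\mathcal P_\ell W_k\|_F^2.\tag{A.1}$$

As $m\to\infty$, all moments of $nm^{-1/2}\sum_{t\le m}\varepsilon_tE_{a_t}$ converge to those of a standard real Gaussian matrix. So (2.7), applied to the real and imaginary parts of $\zeta$, gives $\|\mathcal G\|_{L^q}\le C\sqrt p$. Put $\Gamma=2\|\mathcal G\|^2$, and choose $\lambda=Cp\ge\rho$ so that
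$$\|\Gamma\|_{L^{q/2}}\le e^{-2}\lambda,\qquad\text{and hence}\qquad\mathbb P[\Gamma>\lambda]\le e^{-q}\le n^{-2}.\tag{A.2}$$

**One projection.** Suppose a random matrix $X$ satisfies $\mathbb E|\sum_ah_aX_a|^2\le\sum_a\eta_ah_a^2$ for all real $h$. Taking $h=\tau_b$ and summing over $b\in\ell$ gives
$$\mathbb E\|\mathcal P_\ell\mathcal P_TX\|_F^2\le\sum_a\eta_a\|\mathcal P_\ell\tau_a\|_F^2\le2\rho\max_{\ell'}\sum_{a\in\ell'}\eta_a.\tag{A.3}$$
For the last step, let $\ell$ be row $i$ and let $a$ lie in row $j$. The formula for $\mathcal P_T$ gives $\|\mathcal P_\ell\tau_a\|_F^2\le(P_U)_{ij}^2+\rho\mathbf 1\{i=j\}$, and $\sum_j(P_U)_{ij}^2\le\rho$. Columns are symmetric.

With $X=Z$, (3.2) and (A.3) give $A_0\le B:=Cp\rho^2$. In particular $\mathbb E\|W_0\|_F^2\le nB$.

**The recursion.** We have $W_{k+1}=\mathcal P_T(\zeta\circ W_k)$, where $\circ$ is the entrywise product. For polynomials $P,Q$ in $\zeta$, complex Gaussian integration by parts gives
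$$\mathbb E\big[\zeta_aP\,\overline{\zeta_bQ}\big]=\mathbf 1\{a=b\}\,\mathbb E[P\bar Q]+\mathbb E\big[\partial_bP\,\overline{\partial_aQ}\big].$$
Put $D_{ab}=h_b\,\partial_b(W_k)_a$. Then
$$\mathbb E\Big|\sum_ah_a\zeta_a(W_k)_a\Big|^2=\sum_ah_a^2\,\mathbb E|(W_k)_a|^2+\mathbb E\sum_{a,b}D_{ab}\overline{D_{ba}} .$$
By Cauchy–Schwarz, the last sum has magnitude at most $\sum_{a,b}|D_{ab}|^2=\sum_bh_b^2\|\partial_bW_k\|_F^2$. Moreover $\partial_bW_k=\sum_{j<k}(W_j)_b\,\mathcal G^{k-1-j}\tau_b$. Using $(\sum_{i\ge0}y_i)^2\le2\sum_i2^iy_i^2$, we may therefore apply (A.3) to $X=\zeta\circ W_k$ with
$$\eta_b=\mathbb E|(W_k)_b|^2+4\rho\sum_{j<k}\mathbb E\big[\Gamma^{k-1-j}|(W_j)_b|^2\big].$$

Let $j<k<q/4$. On the event $\Gamma>\lambda$, use $\|W_j\|_F^2\le\Gamma^j\|W_0\|_F^2$ and the independence of $W_0$ and $\Gamma$. Cauchy–Schwarz and (A.2) then give
$$\mathbb E\big[\Gamma^{k-1-j}\|\mathcal P_\ell W_j\|_F^2\big]\le\lambda^{k-1-j}A_j+nB\,\mathbb E\big[\Gamma^{k-1}\mathbf 1\{\Gamma>\lambda\}\big]\le\lambda^{k-1-j}A_j+B\lambda^{k-1}.$$
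Since $\rho\le\lambda$, the numbers $\tilde A_k=A_k/(B\lambda^k)$ satisfy
$$\tilde A_0\le1,\qquad\tilde A_{k+1}\le2\tilde A_k+8\sum_{j<k}(\tilde A_j+1).$$
By induction $\tilde A_k\le6^k$ for $k\le q/4$, and (A.1) completes the proof. $\square$

## B Analysis of $d(M)$

We prove Lemma 3.5 by the barrier method of Batson, Spielman and Srivastava [17]. Srivastava and Vershynin [18] applied that method to random vectors, and our trace potential is handled as by Lee and Sun [19]. For covariance bounds without logarithms under bounded moments, see also [20]. Here the fourth moment may grow with $r$, so we also track the quadratic form of the resolvent at every row.

*Proof of Lemma 3.5.* Put $\theta=\log(\mu_0r/\kappa)$, so that $0\le\theta\le\log(\mu_0r)\le\log n$. If $\theta<4$, Theorem 2.2 shows that $d=\lceil2\mu_0r\log n\rceil$ satisfies the conditions of Definition 1.3, which is enough.

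Assume $\theta\ge4$, and in this proof set
$$\delta=\frac1{\mu_0r},\qquad s=\Big\lceil\frac{24\log n}\theta\Big\rceil,\qquad\lambda=4s,\qquad d=\lceil\lambda/\delta\rceil .$$
Then $\max\{\mu_0r,\log n\}\le d\le C\mu_0r\log n/(1+\theta)$. We verify the probability condition for $U$; the argument for $V$ is identical.

Let $y_i=u_i/\sqrt\rho$ and $w_t=y_{i_t}$. Then
$$\|y_i\|\le1,\qquad\mathbb Ew_tw_t^*=\delta I,\qquad\mathbb E\langle w_t,x\rangle^4\le\delta e^{-\theta}\|x\|^4 .$$
Define
$$R_t=\Big((\lambda+2\delta t)I-\sum_{j\le t}w_jw_j^*\Big)^{-1}.$$
Call time $t$ *good* if the matrix being inverted is positive definite and
$$\operatorname{tr}(\lambda R_t)^s\le n^3,\qquad\lambda\,y_i^*R_ty_i\le2\quad\text{for all }i.\tag{B.1}$$
Time $0$ is good. We stop all processes at the first time that is not good.

Condition on the past at a good time $t$. Write $w=w_{t+1}$ and $\bar R=(R_t^{-1}+2\delta I)^{-1}\preceq R_t$. Since $w^*\bar Rw\le1/(2s)$,
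$$R_{t+1}=\bar R+\frac{\bar Rww^*\bar R}{1-w^*\bar Rw}$$
is positive definite. So the process can stop only by violating (B.1).

**The trace.** With $v=\bar R^{1/2}w$, we have $R_{t+1}=\bar R^{1/2}(I-vv^*)^{-1}\bar R^{1/2}$ and $(I-vv^*)^{-s}\preceq I+2s\,vv^*$. Theorem 2.5 and the convexity of $x^{-s}$ give
$$\mathbb E\operatorname{tr}R_{t+1}^s\le\operatorname{tr}\bar R^s+2s\delta\operatorname{tr}\bar R^{s+1}\le\operatorname{tr}R_t^s .$$
The stopped process $\operatorname{tr}(\lambda R_t)^s$ is thus a nonnegative supermartingale starting at $r$. It exceeds $n^3$ with probability at most $n^{-2}$.

**The quadratic forms.** Fix $y=y_i$, and put $X_t=\lambda y^*R_ty$ and $\Delta=2\lambda(y^*\bar Rw)^2$. Since $R_t-\bar R\succeq2\delta\bar R^2$ and $\mathbb E\Delta=2\lambda\delta\,y^*\bar R^2y$,
$$X_{t+1}-X_t\le\Delta-\mathbb E\Delta .$$
Cauchy–Schwarz and (B.1) give $0\le\Delta\le2/s$. The trace condition gives $\|\bar R\|\le n^{3/s}/\lambda$, so
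$$\mathbb E\Delta^2\le4\lambda^2\delta e^{-\theta}\|\bar R\|^4\le\frac{\delta e^{-\theta/2}}{4s^2}.$$
Let $\eta=s\theta/4$. As $(e^x-1-x)/x^2$ is increasing,
$$\log\mathbb Ee^{\eta(\Delta-\mathbb E\Delta)}\le\mathbb E\big(e^{\eta\Delta}-1-\eta\Delta\big)\le\frac{s^2}4e^{\theta/2}\,\mathbb E\Delta^2\le\frac\delta{16}.$$
Hence the stopped process $\exp(\eta(X_t-X_0)-\delta t/16)$ is a supermartingale. We have $X_0\le1$ and $\delta d\le8s$. So the stopped $X_t$ exceeds $2$ by time $d$ with probability at most
$$e^{s/2-s\theta/4}\le e^{-s\theta/8}\le n^{-3}.$$

A union bound shows that all times up to $d$ are good with probability at least $1-2n^{-2}\ge1-1/n$. On that event,
$$\Big\|\sum_{t\le d}u_{i_t}u_{i_t}^*\Big\|\le\rho(\lambda+2\delta d)\le3\rho\delta d=\frac{3d}n.\qquad\square$$
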